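\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TM}{\operatorname{TM}}

\title{\bf Event Study Plots without Smooth Paths: Necessary and Sufficient Conditions for Uniform Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang and Liebl (2025) show that the spline-interpolated Difference-in-Differences estimator has a continuous Gaussian limit if outcome paths are twice continuously differentiable and the number of periods $T$ grows faster than $\sqrt n$. We replace these sufficient conditions by exact ones. Under a mild tail assumption, their conclusion holds if and only if the Gaussian limit is continuous, the interpolation bias is negligible, and no set of $o(\log T)$ units is influential. With four bounded moments and a $C^2$ effect curve, the range of validity is exactly $n^{1/4}\ll T\ll n$. We then determine when \emph{any} estimator can have this limit. The answer is a grid condition together with an integral test, which trades the tails of the errors against their mean-square continuity. One trimmed estimator attains the limit whenever both conditions hold. If either fails, no estimator is even $\sqrt n$-consistent throughout the model. Both estimators yield asymptotically exact simultaneous confidence bands.
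\end{abstract}

\section{Introduction}

An event study plot shows how a Difference-in-Differences (DiD) estimate evolves around the date of an intervention. Readers draw conclusions from the whole curve, so its sampling error has to be controlled at all event times at once.

Fang and Liebl (2025) do this by viewing a panel of $n$ units and $T$ periods as a sample of discretely observed functions. They join the Two-Way Fixed Effects (TWFE) estimates by a natural cubic spline. Their main limit theorem (Theorem 2.8, built on the oracle version in Theorem 2.4) states that the normalized error of this curve converges to a Gaussian process in the space of continuous functions. Their bands and tests rest on it.

The theorem leaves three questions open. First, it requires each unit's path to be twice continuously differentiable, with a square-integrable bound on the derivative. This excludes employment indicators, earnings with jumps and Brownian shocks. What is really needed? Second, it requires $\sqrt n/T\to0$. Which panel lengths are admissible? Third, when the TWFE estimator fails, can another estimator have the same limit?

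We answer all three. First, Theorem~\ref{thm:iff} gives necessary and sufficient conditions for their estimator, one law at a time, with no assumption on path regularity. Second, Corollary~\ref{cor:window} gives the exact range of $T$ under moment bounds. For rough paths this range is bounded on both sides. Third, our main result, Theorem~\ref{thm:main}, treats all estimators. Suppose that the effect curve is $C^r$, the Gaussian limit is continuous, the squared errors are uniformly integrable with weight $\ell$, and their mean-square modulus of continuity is $o(\omega)$. Then an estimator with the Gaussian limit exists if and only if
\[
n=O(T^{2r})\qquad\text{and}\qquad \sup_{x\ge2}\int_0^{\sqrt{\log x}}\min\big\{\omega(e^{-v^2}),\,\ell(x)^{-1/2}\big\}\,dv<\infty .
\]
The estimator that achieves this uses neither $\ell$ nor $\omega$.

The literature on functional DiD and on discretely observed curves mostly obtains Gaussian limits from path regularity. Berger, Hermann and Holzmann (2024) and Heinrichs and Schumann (2026) assume H\"older paths with a square-integrable constant. The former already obtain the threshold $T\approx n^{1/(2r)}$ for mean functions up to logarithms, so that exponent alone is not new; see also Tsyawo (2026). Bastian (2026) constructs bands for rough curves on polynomial grids without a functional limit theorem. He needs only a bounded Gaussian process, and his coverage is uniform over laws. However, he assumes $2+\delta$ moments of the supremum of the error, whereas the assumptions of our theorems involve only moments at one or two time points.

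The literature on empirical processes is closest to our results. Gin\'e and Zinn (1984) and Talagrand (1987a) characterize the central limit theorem through the random geometry of the sample. Theorem~\ref{thm:iff} is an explicit criterion of this kind for growing grids, and we borrow their use of fine nets and of perturbations that are small in $\ell^1$. Mendelson and Zinn (2006) prove that truncating the links of a chain gives a central limit theorem whenever the Gaussian limit is continuous. Our estimator follows their idea. Their chain and truncation levels are computed from the true law, however, so their process is not an estimator. Theorem~\ref{thm:main} identifies, in our setting, exactly when this knowledge can be dispensed with.

The literature on heavy tails supplies further tools. Lugosi and Mendelson (2021) analyze trimmed means, and Bartl and Mendelson (2025) chain robust means under a norm equivalence and an approximately known metric. For coordinate maxima, Kock and Preinerstorfer (2023) locate the breakdown of Gaussian approximation under $q$ moments near dimension $n^{q/2-1}$, and Resende (2024) shows that trimming avoids it. Our lower bound is related in spirit to the impossibility results of Devroye et al.\ (2016) for unknown variances. It uses a second-moment computation on a tree of the type found in Arias-Castro et al.\ (2008).

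Section~\ref{sec:theory} contains the model, the estimators and the results. Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Theory and Methods}\label{sec:theory}

\subsection{Model and Estimators}

Weak convergence needs a fixed domain. As in Assumption (3.d) of Fang and Liebl (2025), we therefore rescale event time, here to
\[
\cT=[-2,-1]\cup[0,1].
\]
The two \emph{windows} are the pre- and post-treatment periods, and $t=-1$ is the reference time. The observation grid $\cT_n$ has $T_{pre}$ equidistant points in the first window and $T_{post}+1$ in the second, endpoints included. Let $T=|\cT_n|$. The model is
\[
Y_i(t)=\beta(t)D_i+\lambda_i+\phi(t)+\varepsilon_i(t),\qquad \E[\varepsilon_i(t)\mid D_i]=0,\qquad\beta(-1)=0,
\]
with treatment indicator $D_i\in\{0,1\}$. Under parallel trends and no anticipation, $\beta$ is the average effect on the treated. Put
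\[
V_i(t)=Y_i(t)-Y_i(-1),\qquad \mu_d(t)=\E[V_i(t)\mid D_i=d],\qquad U_i(t)=V_i(t)-\mu_{D_i}(t).
\]
Thus $\beta=\mu_1-\mu_0$ and $U_i(t)=\varepsilon_i(t)-\varepsilon_i(-1)$. With $p=P(D=1)$, define
\[
w_i=\frac{D_i}{p}-\frac{1-D_i}{1-p},\qquad C_\beta(s,t)=\E[w^2U(s)U(t)].
\]
Let $\widehat w_i$ be $w_i$ with the sample share $\widehat p$ in place of $p$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_q$ for the $L^q$ norm. An estimator $\beta_n$ is \emph{uniformly asymptotically normal} if
\begin{equation}\label{eq:clt}
\sqrt n\,(\beta_n-\beta)\stackrel{d}{\to}\mathcal{GP}(0,C_\beta)\quad\text{in } C(\cT).
\end{equation}

\paragraph{The interpolation estimator.} At $t\in\cT_n$, the TWFE estimator is the difference of group means $\widehat\beta_n(t)=\overline V_1(t)-\overline V_0(t)$. Let $I_n$ denote natural cubic spline interpolation from $\cT_n$, carried out in each window separately. The estimator of Fang and Liebl is $I_n\widehat\beta_n$.

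\paragraph{The trimmed estimator.} For an integer $u\ge1$, let $\TM_u$ be the average of a sample after its $8u$ smallest and $8u$ largest values are deleted. The estimator is built in three steps.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item In a window whose spacing is below $1/n$, keep only a subset of the grid that contains both endpoints and has consecutive gaps in $[1/n,4/n]$. Otherwise keep all points. Call the resulting grid $\cS_n$.
\item For $k\ge0$, partition each window into $N_k=2^{2^k}$ equal cells. For $t\in\cS_n$, let $\pi_kt$ be the leftmost point of $\cS_n$ in the cell of $t$. Let $K_n$ be the least $k$ with $N_k>n$, so that $\pi_{K_n}t=t$ and $2^{K_n}\le2\log_2n$. Put $\Delta_0f(t)=f(\pi_0t)$ and $\Delta_kf(t)=f(\pi_kt)-f(\pi_{k-1}t)$ for $k\ge1$, and define
\[
\widetilde\mu_d(t)=\sum_{k=0}^{K_n}\TM_{2^k}\{\Delta_kV_i(t):D_i=d\},\qquad t\in\cS_n .
\]
\item Fix an integer $r\ge1$. Between two neighbors of $\cS_n$ in a window, let $J_nf$ be the polynomial of degree at most $r$ that interpolates $f$ at $r+1$ consecutive points of that window, including these neighbors. Set
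\begin{equation}\label{eq:trim}
\widetilde\beta_n=J_n(\widetilde\mu_1-\widetilde\mu_0).
\end{equation}
\end{enumerate}
Without trimming, the sum in step (2) would telescope to $\overline V_d(t)$. Like TWFE, $\widetilde\beta_n$ is unaffected by unit and time effects and is scale equivariant. Estimators are set to zero if a group or the grid is too small for them to be defined. This has probability tending to zero.

\subsection{Asymptotic Theory}

The law of $(D,Y)$ is fixed and $n\to\infty$. We use two assumptions.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Sampling: The $(D_i,Y_i)$ are i.i.d., $0<p<1$, $\E V(t)^2<\infty$ for each $t$, and $\beta$ is continuous. Moreover, $T\to\infty$, with $T_{pre}/T_{post}$ bounded away from zero and infinity.
\item Tails: For some $c>0$,
\[
\sqrt n\,\max_{t\in\cT_n}\E\big(|U(t)|-c\sqrt n/\log T\big)_+\to0 .
\]
\end{enumerate}
Assumption (1) is in force throughout. Assumption (2) is used only for the interpolation estimator. It holds for bounded outcomes if $\log T=O(\sqrt n)$. Since $\E(|U|-\tau)_+\le\tau^{1-q}\E|U|^q$, it also holds if $\sup_t\|U(t)\|_q<\infty$ for some $q>2$ and $\log T=o(n^{(q-2)/(2q-2)})$. Nothing is assumed about the time effects $\phi$.

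\subsubsection{Exact Conditions for the Interpolation Estimator}

\begin{theorem}[Uniform Asymptotic Normality of the Interpolation Estimator]\label{thm:iff}
Under Assumptions (1) and (2), $I_n\widehat\beta_n$ satisfies \eqref{eq:clt} if and only if the following three conditions hold.
\begin{description}
\item[(G)] There is a centered Gaussian process $G$ with covariance $C_\beta$ and continuous paths.
\item[(B)] $\sqrt n\,\|I_n\beta-\beta\|\to0$.
\item[(R)] For every sequence of integers $k_n=o(\log T)$,
\[
\max_{t\in\cT_n}\ \max_{A\subset\{1,\dots,n\},\,|A|\le k_n}\ \sum_{i\in A}|U_i(t)|=o_P(\sqrt n).
\]
\end{description}
\end{theorem}

Condition (G) says only that the limit in \eqref{eq:clt} exists. It is a property of the covariance and allows the paths of $U$ to jump. Condition (R) says that no small set of units contributes a term of the order of the standard error at any date. It is automatic for bounded outcomes with $\log T=O(\sqrt n)$. On polynomial grids it reduces to a condition on a single unit, as in the Lindeberg--Feller theorem.

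\begin{corollary}[Polynomial Grids]\label{cor:poly}
Let $\sup_t\|U(t)\|_q<\infty$ for some $q>2$, and let $\log T=O(\log n)$. Then $I_n\widehat\beta_n$ satisfies \eqref{eq:clt} if and only if (G) and (B) hold and
\begin{equation}\label{eq:N}
n\,P\Big(\max_{t\in\cT_n}|U(t)|>\eta\sqrt n\Big)\to0\quad\text{for every }\eta>0 .
\end{equation}
\end{corollary}

\begin{corollary}[Admissible Panel Lengths]\label{cor:window}
Fix $q>2$ and $0\le H<1/q$. Consider all laws that satisfy (G), $\beta\in C^2(\cT)$ and $\sup_{s\ne t}\|U(s)-U(t)\|_q/|s-t|^H<\infty$. Then $I_n\widehat\beta_n$ satisfies \eqref{eq:clt} for all of them if and only if
\[
n=o(T^4)\qquad\text{and}\qquad T^{1-qH}=o(n^{q/2-1}).
\]
\end{corollary}

Since $U(-1)=0$, the case $H=0$ is a bound on pointwise moments. For $q=4$ the range is then $n^{1/4}\ll T\ll n$. For $H=0$ and $q\le5/2$ it is empty, which leads us to other estimators.

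\subsubsection{Exact Conditions for Arbitrary Estimators}

Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(h)/h$ nonincreasing. Denote by $\cP(r,\ell,\omega)$ the set of laws that satisfy (G) and $\beta\in C^r(\cT)$, for which the family $\{U(t)^2\ell(|U(t)|):t\in\cT\}$ is uniformly integrable, and for which
\[
\varrho(h):=\sup_{|s-t|\le h}\|U(s)-U(t)\|_2=o(\omega(h))\qquad\text{as }h\to0 .
\]
Condition (G) makes $t\mapsto U(t)$ continuous in $L^2$. Hence the choices $\ell\equiv1$ and $\omega\equiv1$ impose no further restriction. Define
\[
\cJ(x)=\int_0^{\sqrt{\log x}}\min\big\{\omega(e^{-v^2}),\,\ell(x)^{-1/2}\big\}\,dv,\qquad x\ge2 .
\]

\begin{theorem}[Existence of a Uniformly Asymptotically Normal Estimator]\label{thm:main}
Under Assumption (1), the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
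\item The trimmed estimator \eqref{eq:trim} satisfies \eqref{eq:clt} for every law in $\cP(r,\ell,\omega)$.
\item Some estimator $\beta_n$ satisfies $\|\beta_n-\beta\|=O_P(n^{-1/2})$ for every law in $\cP(r,\ell,\omega)$.
\item $n=O(T^{2r})$ and $\sup_{x\ge2}\cJ(x)<\infty$.
\end{enumerate}
If $\cJ$ is unbounded, more is true. For every estimator, even one that observes the complete paths, there is a law in $\cP(r,\ell,\omega)$ with $C^\infty$ paths under which $\sqrt n\|\beta_n-\beta\|\to\infty$ in probability along a subsequence.
\end{theorem}

There is no upper limit on $T$. Statement (ii) asks for no uniformity over laws, so its failure is stronger than a minimax lower bound. Three cases illustrate the integral test.

If nothing beyond (G) is known about the covariance, take $\omega\equiv1$. The test becomes $\liminf_{x\to\infty}\ell(x)/\log x>0$. Thus $U^2\log|U|$ is the exact integrability threshold, while the interpolation estimator needs more than $5/2$ moments when $r=2$.

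If only variances are known to be finite, take $\ell\equiv1$. The test becomes the condition $\int_0^\infty\omega(e^{-v^2})\,dv<\infty$ of Fernique (1964). Thus $\varrho(h)=O(\log^{-a}(1/h))$ suffices for any $a>1/2$. The corresponding condition of Hahn (1977) for sample means is $\int_0^1\varrho(h)h^{-3/2}\,dh<\infty$.

The two kinds of information can also be combined. If $\omega(e^{-v^2})\asymp1/(v\log v)$ and $\ell(x)\asymp\log^bx$ with $0<b<1$, then $\cJ$ is bounded, although neither restriction suffices alone.

\subsubsection{Simultaneous Inference}

Let $\psi_\tau(y)=\max\{-\tau,\min(y,\tau)\}$. We attach residual curves to the two estimators:
\begin{align*}
\text{(I)}\quad&\beta_n=I_n\widehat\beta_n,&&\widehat U_i=I_n(V_i-\overline V_{D_i}),\\
\text{(II)}\quad&\beta_n=\widetilde\beta_n,&&\widehat U_i=J_n\psi_{n^{1/4}}(V_i-\widetilde\mu_{D_i}).
\end{align*}
Put $\widehat C_n(s,t)=n^{-1}\sum_i\widehat w_i^2\widehat U_i(s)\widehat U_i(t)$. In case (I), this is the tensor-product spline estimator of Fang and Liebl. Let $\xi_i$ be bounded i.i.d.\ multipliers with mean zero and variance one, independent of the data. Let $\widehat u_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of
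\[
\sup_{t\in[0,1]}\Big|n^{-1/2}\sum_i\xi_i\widehat w_i\widehat U_i(t)\Big|\Big/\widehat C_n(t,t)^{1/2}.
\]

\begin{theorem}[Coverage of Simultaneous Confidence Bands]\label{thm:scb}
In case (I), suppose that Assumption (2), (G), (B) and (R) hold. In case (II), suppose that the law belongs to $\cP(r,\ell,\omega)$ and that (iii) of Theorem~\ref{thm:main} holds. Then $\|\widehat C_n-C_\beta\|\to0$ in probability. If $C_\beta(t,t)>0$ on $[0,1]$, then for every $\alpha\in(0,1)$,
\[
P\Big(|\beta_n(t)-\beta(t)|\le\widehat u_{1-\alpha}\sqrt{\widehat C_n(t,t)/n}\ \text{ for all }t\in[0,1]\Big)\to1-\alpha .
\]
\end{theorem}

\subsection{Extension: Smooth Error Components}

A smooth part of the error need not satisfy Assumption (2) or (R).

\begin{corollary}[Smooth Components]\label{cor:smooth}
Let $U=U^\circ+U^\dagger$, where $\E[U^\circ(t)\mid D]=0$ and $U^\circ$ has $C^1$ paths with $\E\|U^\circ\|^2+\E\|(U^\circ)'\|^2<\infty$. Then Theorem~\ref{thm:iff} holds with $U^\dagger$ in place of $U$ in Assumption (2) and in (R). If $U^\dagger=0$ and $\beta\in C^2(\cT)$, then $n=o(T^4)$ is sufficient for \eqref{eq:clt}. It is also necessary if $\beta''\neq0$ at an endpoint of a window.
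\end{corollary}

The assumptions of Fang and Liebl allow the choice $U^\dagger=0$. Corollary~\ref{cor:smooth} therefore contains their Theorem 2.8, with $n=o(T^2)$ weakened to $n=o(T^4)$. Their laws also belong to $\cP(2,\ell,\omega)$ with $\ell\equiv1$ and $\omega(h)=\sqrt h$, which passes the integral test.

\section{Discussion}\label{sec:disc}

Smoothness of individual paths is not needed for a Gaussian limit of the event study curve. For the TWFE estimator, the remaining stochastic obstacle is the influence of a few units. Trimming removes this obstacle on every class $\cP(r,\ell,\omega)$ on which any method can.

Our limit theorems hold for each fixed law, and we do not claim coverage that is uniform over these classes. The trimming constant $8$ was chosen to keep the proofs short, and we have not studied finite-sample performance. We also do not treat covariates, staggered adoption, or the pre-treatment equivalence tests of Fang and Liebl.

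\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arias-Castro, E., E.~J. Cand\`es, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\item Bartl, D. and S. Mendelson (2025). Uniform mean estimation via generic chaining. Preprint.
\item Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.
\item Berger, M., P. Hermann and H. Holzmann (2024). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\item Devroye, L., M. Lerasle, G. Lugosi and R.~I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
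\item Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, no. 53.
\item Fang, C. and D. Liebl (2025). Making event study plots honest: A functional data approach to causal inference. arXiv:2512.06804.
\item Fernique, X. (1964). Continuit\'e des processus gaussiens. \emph{C. R. Acad. Sci. Paris} 258, 6058--6060.
\item Gin\'e, E. and J. Zinn (1984). Some limit theorems for empirical processes. \emph{Ann. Probab.} 12, 929--989.
\item Hahn, M.~G. (1977). Conditions for sample-continuity and the central limit theorem. \emph{Ann. Probab.} 5, 351--360.
\item Heinrichs, F. and M. Schumann (2026). Functional difference-in-differences. arXiv:2612.15145.
\item Kock, A.~B. and D. Preinerstorfer (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
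\item Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.
\item Mendelson, S. and J. Zinn (2006). Modified empirical CLT's under only pre-Gaussian conditions. \emph{IMS Lecture Notes Monogr. Ser.} 51, 173--184.
\item Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.
\item Talagrand, M. (1987a). Donsker classes and random geometry. \emph{Ann. Probab.} 15, 1327--1338.
\item Talagrand, M. (1987b). Regularity of Gaussian processes. \emph{Acta Math.} 159, 99--149.
\item Tsyawo, E.~S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Results}

\subsection{Notation and Cited Inequalities}

Constants $C$ may change from line to line. We work on the event that each group has at least half its expected size. Its probability tends to one, and on it $1\le|\widehat w_i|\le C$. For unit-level processes $f_i$, put
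\[
S_{n,d}[f]=n^{-1/2}\sum_i\one\{D_i=d\}f_i,\qquad
Z_n[f]=n^{-1/2}\sum_i\widehat w_if_i=\frac{S_{n,1}[f]}{\widehat p}-\frac{S_{n,0}[f]}{1-\widehat p}.
\]
Then $\sqrt n(\widehat\beta_n-\beta)=Z_n[U]$ on $\cT_n$.

Let $\osc(f,h)$ be the supremum of $|f(s)-f(t)|$ over points of the domain of $f$ with $|s-t|\le h$. Random functions $Z_n$, whose domains may vary with $n$, are \emph{asymptotically equicontinuous} (AE) if $\lim_{h\to0}\limsup_nP(\osc(Z_n,h)>\eta)=0$ for all $\eta>0$. Every subset of $\cT$ has an $h$-dense subset of at most $4/h$ points, for $h\le1$. Hence an AE sequence that is $o_P(1)$, or $O_P(1)$, along every deterministic sequence of points is so uniformly.

Under (G), let $\Gamma(t)=G(t)+\zeta t$, with $\zeta$ an independent standard normal variable. Let $\rho(s,t)=\|\Gamma(s)-\Gamma(t)\|_2$. This metric is continuous on $\cT^2$, and since $|w|\ge1$,
\[
\max\{|s-t|,\ \|U(s)-U(t)\|_2\}\le\rho(s,t).
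\]
Given a clipping level $\tau_n$, write
\[
U^\flat=\psi_{\tau_n}(U),\qquad U^\sharp=U-U^\flat,\qquad U^c=U^\flat-\E[U^\flat\mid D]=U^\flat+\E[U^\sharp\mid D].
\]
Both $U^\flat$ and $U^\sharp$ are 1-Lipschitz functions of $U$. The $L^2$ increments of all three processes are therefore bounded by those of $U$.

We use the following published inequalities.
\begin{description}
\item[Bernstein, Bennett, Chernoff.] Let $S$ be a sum of independent centered variables bounded by $b$, with variance at most $v$. Then for $u,y>0$,
\[
P(|S|>\sqrt{2vu}+bu)\le2e^{-u},\qquad P(|S|>y)\le2\{ev/(by)\}^{y/b}.
\]
A binomial variable $B$ with mean at most $\lambda$ satisfies $P(B\ge y)\le(e\lambda/y)^y$.
\item[Sudakov.] If $F\subset\cT$ is finite with pairwise $\rho$-distances above $\epsilon$, then $\epsilon\sqrt{\log|F|}\le C\,\E\max_F\Gamma$ (Ledoux and Talagrand, 1991, Theorem 3.18).
\item[Generic chaining.] Let $F\subset\cT$ be finite. Suppose that $P(|S(s)-S(t)|>K\sqrt{2u}\,\rho(s,t)+bu)\le2e^{-u}$ for all $s,t\in F$ and $u>0$. Then for $u\ge1$, with probability at least $1-e^{-u}$,
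\begin{equation}\label{eq:chain}
\max_{s,t\in F}|S(s)-S(t)|\le C\big\{K\,\E\max_F\Gamma+K\sqrt u\operatorname{diam}_\rho F+b\log|F|+bu\big\},
\end{equation}
with $C$ universal. This is Theorem 3.5 of Dirksen (2015), combined with the bound $\gamma_2(F,\rho)\le C\,\E\max_F\Gamma$ of Talagrand (1987b) and the elementary bound $\gamma_1\le Cb\log|F|$ for the metric $b\one\{s\ne t\}$.
\end{description}

\subsection{Clipped Sums and Their Remainders}

\begin{lemma}\label{lem:clip}
Assume (G). Let $\cF_n\subset\cT$ be finite, $L_n\to\infty$ and $\log|\cF_n|\le KL_n$. For each $n$, let $(D_i,X_{ni})$ be i.i.d.\ with $\E[X_{ni}(t)\mid D_i]=0$ and
\[
|X_{ni}(t)|\le K\sqrt n/L_n,\qquad\|X_{ni}(t)\|_2\le K,\qquad\|X_{ni}(s)-X_{ni}(t)\|_2\le K\rho(s,t)
\]
on $\cF_n$. Then $S_{n,0}[X]$, $S_{n,1}[X]$ and $Z_n[X]$ are AE and uniformly $O_P(1)$ on $\cF_n$.
\end{lemma}

\begin{proof}
It suffices to show that $S_n=S_{n,d}[X]$ is AE, since its pointwise variances are bounded. The increments of its summands are bounded by $b=2K/L_n$.

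\textbf{First}, put $g(h)=\E\osc(\Gamma,h)$. As $\E\|\Gamma\|<\infty$, dominated convergence gives $g(h)\to0$ for $h\to0$. Let $M(\epsilon)$ be the largest size of a subset of $\cT$ with pairwise $\rho$-distances above $\epsilon$. Apply Sudakov's inequality on each of at most $4/h$ intervals of length at most $h$. This gives $\log M(\epsilon)\le\log(4/h)+Cg(h)^2/\epsilon^2$ for every $h\le1$. Therefore
\begin{equation}\label{eq:sud}
\epsilon^2\log M(\epsilon)\to0\qquad\text{as }\epsilon\to0 .
\end{equation}

\textbf{Second}, fix $\eta>0$. Let $F_n$ be a maximal subset of $\cF_n$ with pairwise $\rho$-distances above $\delta/\sqrt{L_n}$. For $t\in\cF_n$, choose $t'\in F_n$ with $\rho(t,t')\le\delta/\sqrt{L_n}$. Bennett's inequality with $v=K^2\delta^2/L_n$ gives
\[
P(|S_n(t)-S_n(t')|>\eta)\le2\{eK\delta^2/(2\eta)\}^{\eta L_n/(2K)}.
\]
Fix $\delta=\delta(\eta,K)$ so small that this is at most $2e^{-2KL_n}$. By the union bound, $\max_t|S_n(t)-S_n(t')|\le\eta$ with probability tending to one. Also $\log|F_n|=o(L_n)$ by \eqref{eq:sud}, so $b\log|F_n|\to0$.

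\textbf{Third}, fix $\epsilon\in(0,1)$ and cover $\cT$ by $M(\epsilon)$ closed $\rho$-balls of radius $\epsilon$. Any two points at $\rho$-distance at most $\epsilon$ lie together in one of the concentric balls of radius $2\epsilon$. Apply \eqref{eq:chain} to the intersection of $F_n$ with each of these balls, taking $u=\log M(\epsilon)+1/\epsilon$. Its hypothesis holds by Bernstein's inequality. Since $\rho(s,t)\ge|s-t|$, the Gaussian expectation is at most $g(2\epsilon)$. With probability at least $1-e^{-1/\epsilon}$, we obtain
\[
\max_{s,t\in F_n,\ \rho(s,t)\le\epsilon}|S_n(s)-S_n(t)|\le CK\Big\{g(2\epsilon)+\sqrt{\epsilon^2\log M(\epsilon)+\epsilon}\Big\}+o(1).
\]

\textbf{Finally}, for all small $\epsilon$ the right side is eventually below $\eta$, by \eqref{eq:sud}. For small $h$ and large $n$, $|s-t|\le h$ implies $\rho(s',t')\le\epsilon$. Thus $\limsup_nP(\osc(S_n,h)>3\eta)\le e^{-1/\epsilon}$, and $\epsilon$ can be taken arbitrarily small.
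\end{proof}

The next lemma shows that large positive contributions cannot be systematically canceled by negative ones of small mean.

\begin{lemma}\label{lem:cancel}
Let $a_1,\dots,a_n$ be independent integrable random vectors with a common finite index set. For $\eta>0$,
\[
P\Big(\max_t\sum_ia_i(t)_+>2\eta\Big)\le P\Big(\max_t\sum_ia_i(t)>\eta\Big)+\frac1\eta\sum_i\max_t\E\,a_i(t)_- .
\]
\end{lemma}

\begin{proof}
Order the index set. Let $t^*$ be the first index with $\sum_ia_i(t)_+>2\eta$, if there is one. Define $t^*_{-i}$ in the same way without unit $i$.

If $t^*=t$ and $a_i(t)<0$, then $t^*_{-i}=t$. Indeed, deleting unit $i$ leaves the sum at $t$ unchanged and increases no earlier sum. Since $t^*_{-i}$ is independent of $a_i$,
\[
\E\Big[\one\{t^*\text{ exists}\}\sum_ia_i(t^*)_-\Big]\le\sum_i\sum_t\E[a_i(t)_-]\,P(t^*_{-i}=t)\le\sum_i\max_t\E\,a_i(t)_- .
\]
If $t^*$ exists and $\sum_ia_i(t^*)_-\le\eta$, then $\sum_ia_i(t^*)>\eta$. Markov's inequality now gives the claim.
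\end{proof}

\begin{lemma}\label{lem:crit}
Assume (G). Let $\cF_n\subset\cT$ be finite, $L_n\to\infty$, $\log|\cF_n|=O(L_n)$ and $\tau_n=O(\sqrt n/L_n)$. Suppose that $\sqrt n\max_{t\in\cF_n}\E|U^\sharp(t)|\to0$. Then $Z_n[U]$ is AE on $\cF_n$ if and only if
\begin{equation}\label{eq:R}
\max_{t\in\cF_n}\sum_i|U_i^\sharp(t)|=o_P(\sqrt n).
\end{equation}
The same holds with $U$ replaced by any process that is centered given $D$, has bounded variances, and has $L^2$ increments at most $C\rho$.
\end{lemma}

\begin{proof}
\textbf{First}, $U=U^c+U^\sharp-\E[U^\sharp\mid D]$. The hypothesis on $\E|U^\sharp|$ gives $Z_n[U]=Z_n[U^c]+Z_n[U^\sharp]+o(1)$ uniformly. The first term is AE by Lemma~\ref{lem:clip}. This proves that \eqref{eq:R} is sufficient.

\textbf{Second}, let $Z_n[U]$ be AE. Then so is $Z_n[U^\sharp]$. By Markov's inequality it is $o_P(1)$ along every deterministic sequence of points, and hence uniformly. Condition on $D_1,\dots,D_n$ and apply Lemma~\ref{lem:cancel} to $a_i=\pm\widehat w_iU_i^\sharp/\sqrt n$. The last term in that lemma is at most $C\eta^{-1}\sqrt n\max_t\E|U^\sharp(t)|\to0$. Taking expectations and using $|\widehat w_i|\ge1$ yields \eqref{eq:R}. Only the listed properties of $U$ were used.
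\end{proof}

\subsection{Interpolation and Trimming}

\begin{lemma}\label{lem:interp}
Let $A_n$ be $I_n$ or $J_n$. Let $h_n$ be the largest gap of its grid within a window, and let $t_n$ be a grid point nearest to $t$.
\begin{enumerate}[label=(\alph*)]
\item For every $f$ on the grid, $|A_nf(t)-f(t_n)|\le C\osc(f,Ch_n)$.
\item If $f\in C^r(\cT)$, then $\|J_nf-f\|=o(h_n^r)$. If $f\in C^2(\cT)$, then $\|I_nf-f\|=O(T^{-2})$. This order is exact if $f''\ne0$ at an endpoint of a window.
\item Assume (G). If $Z_n$ is AE on the grid and $Z_n(t_n)-Z_n[U](t)=o_P(1)$ for every $t$, then $A_nZ_n\stackrel d\to G$ in $C(\cT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First}, the gaps of $\cS_n$ in a window differ by a factor of at most four. The Lagrange weights of $J_n$ are therefore bounded, and they reproduce polynomials of degree $r$. This gives (a) for $J_n$. Taylor's formula and the uniform continuity of $f^{(r)}$ give (b) for $J_n$.

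\textbf{Second}, consider $I_n$ on a window with spacing $h$, and let $\delta^2f_j$ be the second differences of $f$. The second derivatives $m_j$ of the spline at the knots vanish at both ends and satisfy $m_{j-1}+4m_j+m_{j+1}=6h^{-2}\delta^2f_j$. Hence $\max|m_j|\le3h^{-2}\max|\delta^2f_j|$. The spline thus differs from the linear interpolant by at most $\frac38\max|\delta^2f_j|$. This gives (a) and the upper bound in (b).

On the cell next to an endpoint $a$, put $y=|t-a|/h$. There the spline lies in the span of $1,y,y^3$, while $f$ is an affine function plus $f''(a)h^2y^2/2+o(h^2)$. Since $y^2$ has positive distance from that span in $C[0,1]$, the order $h^2$ is exact when $f''(a)\ne0$.

\textbf{Finally}, in (c), part (a) shows that $A_nZ_n(t)-Z_n(t_n)=o_P(1)$ uniformly in $t$. So $A_nZ_n$ is AE. Its finite-dimensional laws converge to those of $G$ by the multivariate central limit theorem and Slutsky's lemma. These two facts give convergence in $C(\cT)$.
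\end{proof}

Part (b) of the next lemma is a version of the known deviation bound for trimmed means (cf.\ Lugosi and Mendelson, 2021).

\begin{lemma}\label{lem:tm}
Let $1\le u\le N/32$.
\begin{enumerate}[label=(\alph*)]
\item For $a,z\in\mathbb R^N$, with $\bar a$ the average of $a$,
\[
|\TM_u(a+z)-\bar a-\TM_u(z)|\le64u\max_i|a_i|/N .
\]
\item If $X_1,\dots,X_N$ are i.i.d.\ with mean $\mu$ and variance at most $\sigma^2$, then for $\lambda\ge1$,
\[
P\big(|\TM_u(X)-\mu|>C\lambda^2\sigma\sqrt{u/N}\big)\le3(e\lambda)^{-u}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First}, adding $a$ to $z$ changes the sum of the $8u$ largest entries by at most $8u\max|a_i|$. The same holds for the $8u$ smallest. So $(N-16u)\{\TM_u(a+z)-\TM_u(z)\}$ is within $16u\max|a_i|$ of $N\bar a$, which gives (a).

\textbf{Second}, take $\mu=0$, $\sigma>0$ and $b=\lambda\sigma\sqrt{N/u}$. The number of $i$ with $|X_i|>b$ has mean at most $u/\lambda^2$. It exceeds $8u$ with probability at most $\{e/(8\lambda^2)\}^{8u}\le(e\lambda)^{-u}$. Otherwise $\TM_u(X-\psi_b(X))=0$, and by (a), $\TM_u(X)$ is within $64ub/N$ of the average of the $\psi_b(X_i)$.

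We have $|\E\psi_b(X_1)|\le\sigma^2/b$. By Bernstein's inequality, that average is within $\sigma\sqrt{2\lambda u/N}+2b\lambda u/N$ of its mean, except with probability $2e^{-\lambda u}\le2(e\lambda)^{-u}$. Each of these error terms is at most $C\lambda^2\sigma\sqrt{u/N}$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:iff}: Uniform Asymptotic Normality of the Interpolation Estimator}\label{app:iff}

\begin{proof}
Condition (G) is part of \eqref{eq:clt}, so we assume it.

\textbf{First}, we show without using Assumption (2) that
\begin{equation}\label{eq:red}
I_n\widehat\beta_n\text{ satisfies \eqref{eq:clt}}\iff\text{(B) holds and }Z_n[U]\text{ is AE on }\cT_n .
\end{equation}
Put $W_n=\sqrt n(I_n\widehat\beta_n-\beta)=I_nZ_n[U]+\sqrt n(I_n\beta-\beta)$. Since $\|U(t_n)-U(t)\|_2\to0$, the implication from right to left follows from Lemma~\ref{lem:interp}(c).

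Conversely, if $W_n$ converges in $C(\cT)$, it is AE, and it equals $Z_n[U]$ on $\cT_n$. By Lemma~\ref{lem:interp}(a), $\|I_nW_n-W_n\|=o_P(1)$. But $I_nW_n-W_n=\sqrt n(\beta-I_n\beta)$, so (B) holds.

\textbf{Second}, take $\cF_n=\cT_n$, $L_n=\log T$ and $\tau_n=2c\sqrt n/\log T$. By Assumption (2), Lemma~\ref{lem:crit} applies. It remains to show that \eqref{eq:R} is equivalent to (R). One direction follows from
\[
\sum_{i\in A}|U_i(t)|\le|A|\tau_n+\sum_i|U_i^\sharp(t)|.
\]

\textbf{Finally}, Assumption (2) gives
\[
\lambda_n:=n\max_{t\in\cT_n}P(|U(t)|>\tau_n)\le\frac{2n}{\tau_n}\max_{t\in\cT_n}\E(|U(t)|-\tau_n/2)_+=o(\log T).
\]
Let $B_n=\max_{t\in\cT_n}\#\{i:|U_i(t)|>\tau_n\}$. Chernoff's inequality yields
\begin{equation}\label{eq:count}
P(B_n\ge y)\le T(e\lambda_n/y)^y .
\end{equation}
For $y=\epsilon\log T$ this tends to zero, whatever $\epsilon>0$. Hence there are integers $k_n=o(\log T)$ with $P(B_n\le k_n)\to1$. On this event, the left side of \eqref{eq:R} is at most the maximum in (R). So (R) implies \eqref{eq:R}.
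\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Existence of a Uniformly Asymptotically Normal Estimator}

Put $a_k(x)=\min\{\omega(1/N_k),\ell(x)^{-1/2}\}$. The integrand $f$ of $\cJ(x)$ is nonincreasing, is at most one, and equals $a_k(x)$ at $v=(2^k\log2)^{1/2}$. Also $\int_0^{cy}f\le\max(1,c)\int_0^yf$. Comparing sums with integrals shows, for every fixed $c>0$, that
\begin{equation}\label{eq:sum}
\sup_{x\ge2}\cJ(x)<\infty\iff\sup_{x\ge2}\sum_{k:\,2^k\le c\log x}2^{k/2}a_k(x)<\infty .
\end{equation}
Clearly (i) implies (ii). We show that (iii) implies (i), and then that each half of (iii) is necessary for (ii).

\begin{proof}[Proof that (iii) implies (i)]
Clip at $\tau_n=n^{1/4}$.

\textbf{First}, let $\gamma_n=\sup_t\|U^\sharp(t)\|_2$. By uniform integrability,
\[
\gamma_n^2\le\ell(\tau_n)^{-1}\sup_t\E\big[U(t)^2\ell(|U(t)|)\one\{|U(t)|>\tau_n\}\big]=o\big(1/\ell(\tau_n)\big).
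\]
Let $s_{nk}=\max_{t\in\cS_n}\|\Delta_kU^\sharp(t)\|_2$. Then $s_{nk}\le2\gamma_n$ for all $k$, and $s_{nk}\le\varrho(1/N_{k-1})$ for $k\ge1$. Given $\epsilon>0$, there is therefore a $k_0$ such that $s_{nk}\le\epsilon a_{k-1}(\tau_n)$ for all $k>k_0$ and all large $n$. For $k\le k_0$ we have $s_{nk}\to0$. Since $2^{K_n}=O(\log\tau_n)$, \eqref{eq:sum} gives
\begin{equation}\label{eq:small}
\sum_{k=0}^{K_n}2^{k/2}s_{nk}\to0 .
\end{equation}

\textbf{Second}, let $n_d$ be the size of group $d$. Trimmed means commute with translations, and $\sum_k\Delta_kf=f$ on $\cS_n$. Apply Lemma~\ref{lem:tm}(a) at each level, with $a=\Delta_kU^\flat$ and $z=\Delta_kU^\sharp$. Uniformly on $\cS_n$,
\[
\widetilde\mu_d(t)-\mu_d(t)=\frac1{n_d}\sum_{D_i=d}U_i^\flat(t)+\sum_{k=0}^{K_n}\TM_{2^k}\{\Delta_kU_i^\sharp(t):D_i=d\}+O(n^{-3/4}\log n).
\]

\textbf{Third}, $\Delta_kf(t)$ depends on $t$ only through $\pi_kt$, which takes at most $2N_k$ values. Condition on the $D_i$ and apply Lemma~\ref{lem:tm}(b) to every trimmed mean in the last display, for both groups. The total failure probability is at most
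\[
\sum_{k\ge0}12N_k(e\lambda)^{-2^k}=12\sum_{k\ge0}\{2/(e\lambda)\}^{2^k}\le C/\lambda .
\]
Outside the failure event, the sum of the trimmed means is within $C\lambda^2n^{-1/2}\sum_k2^{k/2}s_{nk}$ of $\E[U^\sharp(t)\mid D=d]$ for all $t$. By \eqref{eq:small}, uniformly on $\cS_n$,
\begin{equation}\label{eq:lin}
\widetilde\mu_d(t)-\mu_d(t)=\frac1{n_d}\sum_{D_i=d}U_i^c(t)+o_P(n^{-1/2}).
\end{equation}

\textbf{Finally}, the operators $J_n$ are uniformly bounded, so
\[
\sqrt n(\widetilde\beta_n-\beta)=J_nZ_n[U^c]+\sqrt n(J_n\beta-\beta)+o_P(1).
\]
Lemma~\ref{lem:clip} with $L_n=\log n$ shows that $Z_n[U^c]$ is AE on $\cS_n$. Moreover, $\|U^c(t_n)-U(t)\|_2\le\gamma_n+\rho(t_n,t)\to0$. By Lemma~\ref{lem:interp}(c), the first term converges to $G$. By Lemma~\ref{lem:interp}(b), the second is $o\{\sqrt n(T^{-1}+n^{-1})^r\}=o(1)$.
\end{proof}

From now on, fix a $C^\infty$ function with values in $[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For an interval $v$, let $b_v$ be its affine copy on $v$.

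\begin{proof}[Proof that (ii) implies $n=O(T^{2r})$]
\textbf{First}, suppose otherwise. Choose sample sizes $n_m\uparrow\infty$ at which the first grid cell $v_m$ of $[0,1]$ satisfies $\sqrt{n_m}\,|v_m|^r\ge4^m$. Put $f_m=2^{-m}|v_m|^rb_{v_m}$. Its $C^r$ norm is at most $C2^{-m}$, and $\sqrt{n_m}\|f_m\|\ge2^m$. For $z\in\{0,1\}^{\mathbb N}$, let $\beta_z=\sum_mz_mf_m$, $Y=\beta_zD$ and $p=1/2$. These laws $P_z$ belong to $\cP(r,\ell,\omega)$.

\textbf{Second}, $f_m$ vanishes on $\cT_{n_m}$, so changing $z_m$ does not change the data at sample size $n_m$. For independent fair coins $z_m$ and any estimator, it follows that
\[
\E_zP_z\big(\sqrt{n_m}\|\beta_{n_m}-\beta_z\|\ge2^{m-1}\big)\ge1/2 .
\]
By the reverse Fatou lemma, there is a $z$ for which these probabilities have upper limit at least $1/2$. This contradicts (ii).
\end{proof}

\begin{proof}[Proof that (ii) fails if $\cJ$ is unbounded]
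We prove the last assertion of the theorem. On each interval $[2^{-m},2^{-m+1}]$, $m\ge1$, we build a tree of rare bumps, which we call block $m$. Along one hidden branch the bumps are more frequent. This raises $\beta$ by much more than $n_m^{-1/2}$, yet $n_m$ units cannot locate the branch. We mostly suppress the index $m$, and constants $C$ do not depend on it.

\textbf{First}, we select levels. There are arbitrarily large $x$ and levels $k_1<\dots<k_Q$ such that, with $a_k=a_k(x)$,
\begin{equation}\label{eq:levels}
\begin{gathered}
2^{k_1}\ge384m^2,\qquad N_{k_Q}\le x^{1/(4r)},\qquad a_{k_j}\ge2^{-k_j},\\
\sum_{j'\ge j}a_{k_{j'}}\le4a_{k_j},\qquad\sum_j2^{k_j/2}a_{k_j}\ge4\cdot8^m .
\end{gathered}
\end{equation}
To see this, note that by \eqref{eq:sum} the sum of $2^{k/2}a_k$ over the levels allowed by the first two constraints is unbounded as $x\to\infty$. Discarding the levels with $a_k<2^{-k}$ lowers it by less than $4$. Next, for each integer $i\ge0$, keep only the largest remaining $k$ with $a_k\in(2^{-i-1},2^{-i}]$. This lowers the sum by a factor of at most $2/(1-2^{-1/2})<7$. It also enforces the fourth constraint, because $a_k$ is nonincreasing in $k$.

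Choose $\eta\le2^{-m-2}$ so that $\sigma_j=\eta a_{k_j}$ satisfies $\sum_j2^{k_j/2}\sigma_j=4^m$. Put
\[
n=n_m=\lfloor x^2\rfloor,\qquad\theta=8^{-m},\qquad\kappa_j=\frac{2^{k_j}}{384m},\qquad R_m=\sum_j\sigma_j\sqrt{\kappa_j}=\frac{4^m}{\sqrt{384m}}.
\]
Then $m2^{j-1}\le\kappa_j\le n$ and
\begin{equation}\label{eq:sig}
\sum_j\sigma_j\le2^{-m}\ell(x)^{-1/2}.
\end{equation}
We take $x$ so large that $n_m>n_{m-1}$, $R_mx^{1/4}/\sqrt n\le2^{-m}$ and $2x^{1/2}/n\le2^{-m}$.

\textbf{Second}, we define the laws. Put $\delta_0=2^{-m}$ and $\delta_j=1/N_{k_j}$. The root of the tree is $[2^{-m},2^{-m+1}]$. The children of a node of generation $j-1$ are the $d_j=\delta_{j-1}/(2\delta_j)$ intervals of length $\delta_j$ that tile its middle half. Since $\delta_{j-1}\ge\sqrt{\delta_j}$,
\begin{equation}\label{eq:branch}
d_j\ge N_{k_j}^{1/4}\ge4,\qquad\theta^{-16\kappa_j}=N_{k_j}^{1/8}\le\sqrt{d_j}.
\end{equation}
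Generation $j$ has at most $N_{k_j}$ nodes. Mark one branch running from generation $1$ to generation $Q$.

For a node $v$ of generation $j\ge1$, let $B_v$ be a Bernoulli variable with mean $\kappa_j/n$ if $v$ is marked and $\theta^2\kappa_j/n$ otherwise. Put $X_v=\sigma_j\sqrt{n/\kappa_j}\,B_v$. Its standard deviation is at most $\sigma_j$ if $v$ is marked and at most $\theta\sigma_j$ otherwise. Let $p=1/2$, take $D$ and all $B_v$ of all blocks to be independent, and set
\[
Y(t)=D\sum_m\sum_{v\text{ in block }m}X_vb_v(t).
\]
The expected number of nonzero $B_v$ in block $m$ is at most $\sum_jN_{k_j}\kappa_j/n\le2x^{1/2}/n\le2^{-m}$. So the sum is almost surely finite, and the paths are $C^\infty$.

\textbf{Third}, we check that every choice of marked branches gives a law in $\cP(r,\ell,\omega)$.

\emph{Smoothness.} The contribution of block $m$ to $\beta$ has $C^r$ norm at most
\[
C\sum_j\sigma_j\sqrt{\kappa_j/n}\,\delta_j^{-r}\le CR_mx^{1/4}/\sqrt n\le C2^{-m}.
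\]

\emph{Condition (G).} With independent standard normal $\zeta_v$, the process $G=\sqrt2\sum_v\operatorname{sd}(X_v)\zeta_vb_v$ has covariance $C_\beta$. Bumps of one generation have disjoint supports, and only one of them is marked. The expected supremum norm of block $m$ is therefore at most $C\sum_j(\sigma_j+\theta\sigma_j2^{k_j/2})\le C2^{-m}$. So the series converges uniformly, almost surely.

\emph{Uniform integrability.} For $t$ in block $m$, \eqref{eq:sig} gives $|U(t)|\le\sqrt n\sum_j\sigma_j\le x$ and $\E U(t)^2\le4^{-m}/\ell(x)$. Hence $\E[U(t)^2\ell(|U(t)|)]\le4^{-m}$. On any finite union of blocks, $U$ is bounded. These two facts give uniform integrability.

\emph{Modulus.} Block $m$ contributes at most $C\sum_j\sigma_j\min(1,h/\delta_j)$ to $\varrho(h)$. By \eqref{eq:levels} and $a_{k_j}\le\omega(\delta_j)$, the terms with $\delta_j\le h$ sum to at most $4\eta\omega(h)$. For the other terms, note that
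\[
a_{k_{j+1}}/\delta_{j+1}\ge2^{-k_{j+1}}N_{k_{j+1}}\ge2N_{k_{j+1}}^{1/2}\ge2N_{k_j}\ge2a_{k_j}/\delta_j .
\]
If $j$ is the last index with $\delta_j>h$, these terms therefore sum to at most $2\eta h\,\omega(\delta_j)/\delta_j\le2\eta\omega(h)$. So block $m$ contributes at most $C2^{-m}\omega(h)$.

For fixed $m$ the contribution is also $O(h)$. We have $h=o(\omega(h))$, since otherwise monotonicity would give $\omega(h)=O(h)$ and $\cJ$ would be bounded. Dominated convergence over $m$ yields $\varrho(h)=o(\omega(h))$.

\textbf{Fourth}, an accurate estimator finds the first marked node. The function $\sqrt n\beta$ equals $R_m$ at the midpoint of the marked leaf. It equals $\theta^2R_m$ at the midpoint of every leaf below an unmarked node of generation $1$. Choose a leaf of block $m$ at whose midpoint $\beta_n$ is largest, and let $\widehat v$ be its ancestor in generation $1$. Then
\begin{equation}\label{eq:decode}
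\sqrt n\|\beta_n-\beta\|<R_m/4\quad\Longrightarrow\quad\widehat v\text{ is marked}.
\end{equation}

\textbf{Fifth}, we show that $\widehat v$ is rarely marked. Draw the marked branches uniformly and independently across blocks, and condition on those of the other blocks. We may let the estimator see $D_i$ and all the variables $B_{iv}$ of the $n$ units.

Let $P_0$ be their law when no branch of block $m$ is marked, and put $S_v=\sum_{i\le n}B_{iv}$. The likelihood ratio of a marked branch with respect to $P_0$ is a product over its nodes. The factor of $v$ depends only on $S_v$ and is at most $\theta^{-2S_v}$. For $v$ in generation $j$, let $\Lambda_v$ be this factor times $\one\{S_v\le8\kappa_j\}$. Under $P_0$ the $\Lambda_v$ are independent. By \eqref{eq:branch}, $\E_0\Lambda_v\le1$ and $\E_0\Lambda_v^2\le\sqrt{d_j}$.

For $v$ in generation $1$, let $\overline\Lambda_v$ be the average, over the branches through $v$, of the product of the $\Lambda$'s along the branch. Two independent uniform branches through $v$ share exactly $j$ nodes with probability at most $1/(d_2\cdots d_j)$, where the empty product is one. Hence
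\[
\E_0\overline\Lambda_v^2\le\sum_{j=1}^Q\frac{\sqrt{d_1\cdots d_j}}{d_2\cdots d_j}\le2\sqrt{d_1}.
\]
By Chernoff's inequality, some marked node has $S_v>8\kappa_j$ with probability at most $\sum_je^{-8\kappa_j}\le2e^{-8m}$. Therefore
\begin{align*}
P(\widehat v\text{ is marked})&\le2e^{-8m}+\frac1{d_1}\sum_v\E_0\big[\overline\Lambda_v\one\{\widehat v=v\}\big]\\
&\le2e^{-8m}+\frac1{d_1}\Big(\sum_v\E_0\overline\Lambda_v^2\Big)^{1/2}\le2e^{-8m}+\sqrt2\,d_1^{-1/4},
\end{align*}
where the sums run over generation $1$ and the second step is the Cauchy--Schwarz inequality.

\textbf{Finally}, $d_1\ge2^{96m^2}$, so this bound is summable in $m$. By \eqref{eq:decode} and Tonelli's theorem, almost every choice of marked branches gives a law with
\[
\sum_mP\big(\sqrt{n_m}\|\beta_{n_m}-\beta\|<R_m/4\big)<\infty .
\]
Since $R_m\to\infty$, any such law has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scb}: Coverage of Simultaneous Confidence Bands}

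\begin{proof}
In case (I), use the grid $\cT_n$, $A_n=I_n$, $L_n=\log T$ and $\tau_n=2c\sqrt n/L_n$. In case (II), use $\cS_n$, $A_n=J_n$, $L_n=\log n$ and $\tau_n=n^{1/4}$. Write $\widehat U_i=A_n(U_i^\flat+E_i)$, where $U_i^\flat+E_i$ is the residual on the grid. All maxima below are over the grid.

\textbf{First}, we claim that
\begin{equation}\label{eq:res}
\max_tn^{-1}\sum_iE_i(t)^2=o_P(1),\qquad\max_t|Z_n[\xi E](t)|=o_P(1).
\end{equation}
In case (I), $E_i=U_i^\sharp-\overline U_{D_i}$, where $\overline U_d$ is the group mean. The part $U_i^\sharp$ is negligible in both expressions by \eqref{eq:R}, since the multipliers are bounded. By Lemma~\ref{lem:clip}, \eqref{eq:R} and Assumption (2), $\max_t|\overline U_d(t)|=O_P(n^{-1/2})$. As $S_{n,d}[\xi]=O_P(1)$, the claim follows.

In case (II), $\psi_{\tau_n}$ is 1-Lipschitz, so \eqref{eq:lin} and Lemma~\ref{lem:clip} give $\max_{i,t}|E_i(t)|=O_P(n^{-1/2})$. Bernstein's inequality, applied conditionally on the data, and a union bound give $\max_t|Z_n[\xi E](t)|=O_P(\sqrt{\log n/n})$.

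\textbf{Second}, the variables $\one\{D=d\}U^\flat(s)U^\flat(t)$ are bounded by $\tau_n^2$ and have variance at most $C\tau_n^2$. By Bernstein's inequality, their sample means differ from their expectations by
\[
O_P\big(\tau_n\sqrt{L_n/n}+\tau_n^2L_n/n\big)=O_P(L_n^{-1/2}),
\]
uniformly over pairs of grid points. Also $\max_t\|U^\sharp(t)\|_2\to0$, because $\max_t\E|U^\sharp(t)|\to0$ and the family $\{U(t)^2\}$ is uniformly integrable. With \eqref{eq:res} and the Cauchy--Schwarz inequality, $\widehat C_n\to C_\beta$ in probability, uniformly on the grid. Lemma~\ref{lem:interp}(a), applied in each argument, and the continuity of $C_\beta$ extend this to $\cT^2$.

\textbf{Third}, $Z_n[\xi U^\flat]$ is AE by Lemma~\ref{lem:clip}. By Markov's inequality, the conditional probabilities of large oscillations are then small in probability. Given the data, its summands are independent, centered and bounded by $C/L_n$. Its conditional covariance converges to $C_\beta$ by the second step. Lindeberg's theorem gives conditional convergence of the finite-dimensional laws. By \eqref{eq:res} and Lemma~\ref{lem:interp}(a), the conditional law of $Z_n[\xi\widehat U]$ thus converges weakly to that of $G$, in probability.

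\textbf{Finally}, put $M_n=\sup_{[0,1]}\sqrt n|\beta_n(t)-\beta(t)|/\widehat C_n(t,t)^{1/2}$. By Theorem~\ref{thm:iff} or~\ref{thm:main}, $M_n$ converges in distribution to $M=\sup_{[0,1]}|G(t)|/C_\beta(t,t)^{1/2}$. The bootstrap statistic has the same conditional limit.

The distribution function $F$ of $M$ is continuous. Indeed, the supremum of the absolute value of a continuous centered Gaussian process with unit variance satisfies $\sup_yP(|M-y|\le\epsilon)\le4\epsilon(\E M+1)$ (Chernozhukov et al., 2014, Corollary 2.1). Hence the conditional distribution functions converge uniformly, and $F(\widehat u_{1-\alpha})\to1-\alpha$ in probability. Since $F(M_n)$ is asymptotically uniform on $[0,1]$, we get $P(M_n\le\widehat u_{1-\alpha})\to1-\alpha$.
\end{proof}

\section{Proofs of Corollaries}

\subsection{Proof of Corollary \ref{cor:poly}: Polynomial Grids}

\begin{proof}
Assumption (2) holds with $c=1$. By independence, \eqref{eq:N} is equivalent to $\max_{i\le n}\max_{t\in\cT_n}|U_i(t)|=o_P(\sqrt n)$, which is (R) for $k_n=1$. Conversely, in \eqref{eq:count} we now have $\lambda_n\le Cn^{1-q/2}\log^qn$. As $T$ grows at most polynomially, there is a fixed $k$ with $P(B_n\ge k)\to0$. So \eqref{eq:N} implies \eqref{eq:R}, and hence (R).
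\end{proof}

\subsection{Proof of Corollary \ref{cor:window}: Admissible Panel Lengths}

\begin{proof}
\textbf{First}, by \eqref{eq:red} and Lemma~\ref{lem:interp}(b), the condition $n=o(T^4)$ is necessary, and it implies (B).

\textbf{Second}, assume that $T^{1-qH}=o(n^{q/2-1})$. Number the grid points of a window $0,\dots,N$. Join each to $0$ by deleting its binary digits from the lowest upward. There are at most $N/2^k$ distinct links of length $2^k$, so the $L^q$ norm of the largest increment over them is at most $C(N/2^k)^{1/q-H}$. Summing over $k$ gives $\big\|\max_{t\in\cT_n}|U(t)|\big\|_q\le CT^{1/q-H}$. By Markov's inequality, the left side of \eqref{eq:N} is $O(n^{1-q/2}T^{1-qH})=o(1)$. Corollary~\ref{cor:poly} proves sufficiency.

\textbf{Third}, suppose that the second growth condition fails. Then we can choose sample sizes $n_m$ with $\sum_m1/n_m\le1$, and integers $d_m$ with
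\[
d_m^{1-qH}\asymp n_m^{q/2-1},\qquad d_{m+1}\ge2d_m,\qquad d_m\le T_{post}/4\ \text{ at }n=n_m .
\]
For each $m$, choose $d_m$ disjoint closed intervals in $(0,1)$ centered at points of $\cT_{n_m}$. If $H>0$, give them length $1/(2d_m)$. If $H=0$, give them total length at most $4^{-m}$ and make them disjoint from all earlier intervals. This is possible when $n_m$ grows fast enough, because the earlier intervals have total length at most $1/3$.

Let $\beta=0$, and let $U$ be independent of $D$. With probability $1/n_m$, let $U=\pm\sqrt{n_m}\,b_v$, where the sign is fair and $v$ is uniform among the intervals of stage $m$. With the remaining probability, let $U=0$. If $H=0$, then $\E|U(t)|^q\le\sup_mn_m^{q/2-1}/d_m<\infty$. If $H>0$, then
\[
\E|U(s)-U(t)|^q\le C\sum_md_m^{-qH}\min(1,d_m|s-t|)^q\le C|s-t|^{qH}.
\]
Condition (G) holds, since $G$ is a multiple of $\sum_md_m^{-1/2}\sum_v\zeta_vb_v$ and $\sum_m\sqrt{\log(2d_m)/d_m}<\infty$.

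\textbf{Finally}, apply Lemma~\ref{lem:crit} along $n=n_m$. Take $\cF_n$ to be the centers of stage $m$, $L_n=\log n$ and $\tau_n=\sqrt n/\log n$. The hypothesis on $\E|U^\sharp|$ follows from the bounded $q$th moments. With probability at least $1-e^{-1}$, some unit has $|U_i(t)|=\sqrt n$ at a point of $\cF_n$. So \eqref{eq:R} fails, and $Z_n[U]$ is not AE on $\cF_n\subset\cT_n$. By \eqref{eq:red}, \eqref{eq:clt} fails.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}: Smooth Components}

\begin{proof}
\textbf{First}, the derivative of $U^\circ$ is centered given $D$, by dominated convergence. Therefore
\[
\E\int_\cT\big(S_{n,d}[U^\circ]'(t)\big)^2\,dt\le2\,\E\|(U^\circ)'\|^2 .
\]
By the Cauchy--Schwarz inequality, $\sup_{0<h<1}\osc(Z_n[U^\circ],h)/\sqrt h=O_P(1)$. So $Z_n[U]$ is AE on $\cT_n$ if and only if $Z_n[U^\dagger]$ is.

\textbf{Second}, under (G), the $L^2$ increments of $U^\dagger$ are at most $\rho(s,t)+C|s-t|\le C\rho(s,t)$. Lemma~\ref{lem:crit} and the last two steps of Appendix~\ref{app:iff} therefore apply to $U^\dagger$. Together with \eqref{eq:red}, this proves the first assertion.

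\textbf{Finally}, let $U^\dagger=0$. Then Assumption (2) and (R) are trivial. Since $\varrho(h)=O(h)$, Kolmogorov's continuity criterion gives (G). Only (B) remains, and Lemma~\ref{lem:interp}(b) gives the last two assertions.
\end{proof}

\end{document}
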